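# Interactive Regret Minimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nanongkai, Lall, Das Sarma and Makino [8] showed that a database system can bring a user's regret ratio down to $\epsilon$ with $O(d\log_s(d/\epsilon))$ questions, where $d$ is the number of criteria and each question offers $s$ points. The system is also *truthful* (the best point the user sees is a real tuple) and *progressive* (her regret falls exponentially with the number of rounds).

We give a short, self-contained proof of this theorem by way of a simpler algorithm. The algorithm is a single loop, and one formula gives all its questions. It rests on a choice of units in which the all-ones point is a good yardstick for every user at once. Truthfulness and progressiveness then both follow by comparing the displayed points with one nondecreasing number. The bounds have explicit constants and hold no matter when the user stops.

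**Categories and Subject Descriptors:** H.2.4 [Database Management]: Systems—*Query processing*

**Keywords:** Regret Minimization, Preference Elicitation, Scoring Rules

## 1. INTRODUCTION

Suppose Carol wants a laptop with a fast processor and a long battery life. She cannot say how much speed an hour of battery is worth, but she can point to the best of a few laptops. A store can learn her trade-off by showing her invented models. These should look nearly as good to her as the best laptop in stock, or she will lose interest. Yet none may look better than the laptop she is finally offered, or she will feel cheated.

The main theorem of [8] says that both demands can be met with few questions. Its algorithm, UtilityApprox, first runs a tournament to find the user's heaviest attribute, and then measures the other weights against it. Each question is built by recursively perturbing a real tuple. The analysis bounds the utility that these perturbations accumulate and shrinks the points to cancel it. It then checks that the shrinking preserves progress. This takes three auxiliary parameters and seven lemmas. We ask:

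> Can the same guarantees be proved without the tournament and without the perturbation analysis?

### Our results

We show that they can (Theorem 1), using three ideas.

- **A yardstick chosen in advance.** We rescale the attributes by the point of the database's convex hull whose coordinates have the largest product. This point does the job of the heaviest attribute, but it does not depend on the user. The tournament disappears.
- **A question in closed form.** The displayed points lie on a parabola. Completing a square shows both what an answer means and what each point is worth.
- **One monotone quantity.** We track the largest utility $m$ that some real tuple is certain to deliver. Every displayed point is worth slightly less than $m$. The algorithm is truthful because $m$ never decreases, and progressive because $m$ approaches the optimum.

We read Theorem 1 of [8] as asserting that an algorithm with its guarantees exists, and we prove all of those guarantees for our algorithm. Some change of algorithm is unavoidable, because the pseudocode printed in [8] is not truthful on every input (Appendix B). Also, the truthfulness argument in [8] has the user stop the first time her regret falls below $\epsilon$. Ours needs no stopping rule.

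**Organization:** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the algorithm and its analysis, and Section 5 concludes. Appendix A proves the two lemmas. Appendix B contains remarks that the proof does not use.

## 2. RELATED WORK

The regret ratio comes from [7]. The work closest to ours is [8]. From it we take the model and the plan of narrowing $d-1$ intervals in turn, by a factor of $s$ per question. Lall [5] reuses that plan for a different query. Xie et al. [13] require every displayed point to be a real tuple, and later papers study streams [14] and high dimensions [6].

Linear utilities are also elicited outside the database setting. Shao et al. [10] find a benchmark by a tournament and then run binary searches against it. Ge et al. [3] recover the weights with $O(d\log(d/\epsilon))$ pairwise comparisons. Wei et al. [12] design comparisons that realize prescribed cuts of the weight space. These results do not address truthfulness and progressiveness together. We know of no proof of the full theorem simpler than the one in [8].

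Our tools are classical. The product-maximizing point is Nash's bargaining solution [9], and its optimality condition is known as proportional fairness [4]. The parabola is Brier's quadratic scoring rule [1]. Recommending the item with the best worst-case utility is the maximin criterion, studied for elicitation by Viappiani and Kroer [11]. Our contribution is to combine these tools into a proof of the theorem.

## 3. DEFINITIONS

We use the model of [8]. A *database* $D$ is a finite nonempty set of points in $\mathbb R^d$ with positive coordinates, where $d\ge2$. The user has an unknown nonzero *utility vector* $u\ge0$ and values a point $x$ at $\langle u,x\rangle$. Let $\mathrm{OPT}=\max_{p\in D}\langle u,p\rangle$. The *regret ratio* of $x$ is
$$rr(x)=1-\langle u,x\rangle/\mathrm{OPT}.$$
The regret ratio of a set is the smallest regret ratio of its members.

In each *round* the system displays at most $s\ge2$ points, which need not belong to $D$. The user picks one of largest utility, breaking ties arbitrarily. When the questions stop, the system makes a final display.

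An algorithm is *truthful* if the user's favorite among all the points ever displayed lies in $D$. It is *$\rho$-progressive*, for $\rho<1$, if the regret ratio after $t$ rounds is $O(\rho^t)$ as a function of $t$. It is *informative* if it can report an upper bound on the regret ratio in every round. Logarithms in round counts are rounded up.

We write $\mathbf 1$ for the all-ones vector. For $0\le i\le d$, the vector $b_i$ has $i$ ones followed by $d-i$ zeros, so $\langle u,b_i\rangle=u[1]+\dots+u[i]$ is the $i$-th *prefix sum* of $u$.

## 4. THE PrefixSearch ALGORITHM

**Theorem 1.** *PrefixSearch (Algorithm 1) displays $s$ points per round and a single tuple at the end.*

1. *It is truthful, whenever the user stops.*
2. *Every point displayed in round $t$ has regret ratio at most $(2d+1)/s^{\lfloor (t-1)/(d-1)\rfloor}$. Hence it is progressive and informative.*
3. *For $0<\epsilon\le1$, stopping after $(d-1)\lceil\log_s(2d/\epsilon)\rceil=O(d\log_s(d/\epsilon))$ rounds yields a tuple of regret ratio at most $\epsilon$.*

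Since $\frac{t-1}{d-1}\ge\frac{t}{d-1}-1$, part 2 implies the rate $O(d/s^{\lfloor t/(d-1)-1\rfloor})$ stated in [8].

We describe the algorithm together with its two lemmas. The first one chooses the units.

**Lemma 2.** *After a rescaling of the attributes that depends only on $D$, we may assume that*
$$\langle u,\mathbf 1\rangle=1\le \mathrm{OPT}\qquad\text{and}\qquad \sum_{j=1}^d p[j]\le d\quad\text{for all }p\in D.$$

Now $u$ is determined by its prefix sums for $1\le i\le d-1$, which lie in $[0,1]$. The algorithm keeps a closed interval $I_i$ around each. The utility vectors consistent with these intervals, and the best utility we can promise to all of them, are
$$K=\{v\ge0:\ \langle v,\mathbf 1\rangle=1,\ \langle v,b_i\rangle\in I_i\text{ for }1\le i<d\},\qquad m=\max_{q\in D}\,\min_{v\in K}\,\langle v,q\rangle. \tag{1}$$
As long as $K$ is nonempty, $m$ is positive, because all tuples have positive coordinates.

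---

**Algorithm 1** PrefixSearch$(D,s)$

1. Rescale as in Lemma 2, and set $I_1=\dots=I_{d-1}=[0,1]$.
2. For $i=1,\dots,d-1,\,1,\dots,d-1,\dots$ until the user stops:
   - Compute $m$ from (1). Let $w$ be the length of $I_i$, and cut $I_i$ into $s$ equal closed pieces.
   - For the midpoint $c$ of each piece, display
   $$x_c=m\left[\Big(1-\frac{w(1+c^2)}2\Big)\mathbf 1+wc\,b_i\right].$$
   - If the user picks $x_c$, replace $I_i$ by the piece with midpoint $c$.
3. Display a tuple $q\in D$ attaining the maximum in (1) for the final intervals.

---

The displayed points have positive coordinates, since $w\le1$ and $0<c<1$. The second lemma says that the user picks the correct piece, and that every point she sees is worth just under $m$.

**Lemma 3.** *If $u\in K$ at the start of a round, then $u\in K$ after it, and every point $x$ displayed in that round satisfies*
$$(1-w)\,m\le\langle u,x\rangle<m.$$

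**PROOF OF THEOREM 1.** Let $K_t$, $m_t$ and $q_t$ be the set, the value and the maximizing tuple in (1) after $t$ answers. Put $w_t=s^{-\lfloor t/(d-1)\rfloor}$. After $t$ answers every interval has length at most $w_t$, and the next one to be cut has length exactly $w_t$.

We have $u\in K_0$, so $u\in K_t$ for all $t$ by Lemma 3. The sets $K_t$ also shrink. Therefore, for every $t$,
$$m_0\le m_1\le\dots\le m_t\le\langle u,q_t\rangle. \tag{2}$$

**Truthfulness:** Suppose the user stops after $t$ answers, possibly having seen one more question. By Lemma 3, each point of each question is worth strictly less than one of $m_0,\dots,m_t$. By (2), her unique favorite is the final tuple $q_t\in D$.

**Progressiveness:** Let $v\in K_t$. Every prefix sum of $u-v$ has absolute value at most $w_t$, with those for $i=0$ and $i=d$ equal to zero. A coordinate is the difference of two consecutive prefix sums, so $v[j]\ge u[j]-2w_t$ for all $j$. If $p$ is the user's best tuple, Lemma 2 gives
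$$\langle v,p\rangle\ \ge\ \mathrm{OPT}-2w_t\sum_j p[j]\ \ge\ \mathrm{OPT}-2dw_t\ \ge\ (1-2dw_t)\,\mathrm{OPT}.$$
This holds for every $v\in K_t$, so
$$m_t\ge(1-2dw_t)\,\mathrm{OPT}. \tag{3}$$
By Lemma 3 and (3), a point $x$ displayed in round $t$ satisfies
$$\langle u,x\rangle\ge(1-w_{t-1})\,m_{t-1}\ge\big(1-(2d+1)w_{t-1}\big)\,\mathrm{OPT}.$$
This is the bound in part 2. The algorithm can report it, and it is $O(\rho^t)$ for $\rho=s^{-1/(d-1)}$.

**Termination:** By (2) and (3), $rr(q_t)\le2dw_t$. This is at most $\epsilon$ for $t=(d-1)\lceil\log_s(2d/\epsilon)\rceil$. □

## 5. CONCLUSIONS

The upper bound for interactive regret minimization follows from one derivative, one completed square and the monotonicity of a maximin value. Compared with UtilityApprox, our algorithm has two practical costs, neither of which affects the theorem. Its rescaling takes more preprocessing (Appendix B), and its displayed points need not resemble any particular tuple. We have not evaluated it experimentally, and we do not close the gap to the $\Omega(d\log_s(1/\epsilon))$ lower bound of [8].

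## APPENDIX

## A. OMITTED PROOFS

**PROOF OF LEMMA 2.** The convex hull of $D$ is a compact set of positive points. Let $a$ maximize $\sum_j\ln a[j]$ over it. For $p\in D$, the derivative at $a$ in the direction $p-a$ is at most zero. That is,
$$\sum_j p[j]/a[j]\le d.$$
Also $\langle u,a\rangle\le\mathrm{OPT}$, because $a$ is a convex combination of tuples.

Now divide attribute $j$ of every point by $a[j]$, and replace $u[j]$ by $a[j]u[j]/\langle u,a\rangle$. This divides all utilities by $\langle u,a\rangle$, so it changes neither answers nor regret ratios. The point $a$ becomes $\mathbf 1$ and has utility 1, so the two inequalities above become the claimed ones. (The algorithm converts points back to the original units when it displays them.) □

**PROOF OF LEMMA 3.** Let $y=\langle u,b_i\rangle\in I_i$. Since $\langle u,\mathbf 1\rangle=1$,
$$\langle u,x_c\rangle=m\Big(1-\frac w2\,g(c)\Big),\qquad\text{where } g(c)=1+c^2-2cy=(c-y)^2+1-y^2 .$$
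The user minimizes $g$, so she picks a midpoint nearest to $y$. The pieces are equal and closed, so the chosen piece contains $y$, and $u$ stays in $K$. Finally, $0\le y\le1$ and $0<c<1$ give
$$0<(1-c)^2\le g(c)\le1+c^2<2,$$
which yields both bounds on $\langle u,x_c\rangle$. □

## B. FURTHER REMARKS

**Running time.** Theorem 1 counts only questions, but [8] also notes that UtilityApprox needs just one scan of $D$ per round. We can match this at $O(d)$ arithmetic operations per tuple.

Write $I_j=[L_j,U_j]$, put $U_0=0$ and $L_d=1$, and let $\ell[j]=\max(0,L_j-U_{j-1})$. In the definition of $m$ and $q$, replace $K$ by $K'=\{v\ge\ell:\langle v,\mathbf 1\rangle=1\}$. This set contains $u$ and shrinks over time. Its members are nonnegative and satisfy $v[j]\ge u[j]-2w_t$. So the proof is unchanged, and now
$$\min_{v\in K'}\langle v,p\rangle=\langle\ell,p\rangle+\big(1-\langle\ell,\mathbf 1\rangle\big)\min_jp[j].$$

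The rescaling is computed once for all users, and a Frank–Wolfe iteration [2] finds an adequate $a$. Start from the average of $d$ tuples, one maximizing each attribute. Its coordinate product is at least $d^{-d}$ times the maximum. While some $p\in D$ has $\sum_jp[j]/a[j]>2d$, replace $a$ by $(da+p)/(d+1)$. Each step multiplies the product by
$$\Big(1+\frac1d\Big)^{-d}\prod_j\Big(1+\frac{p[j]}{d\,a[j]}\Big)>\frac3e>1,$$
so the iteration ends after $O(d\log d)$ scans. Lemma 2 then holds with $\sum_jp[j]\le2d$, and Theorem 1 holds with $4d$ in place of $2d$.

**The printed pseudocode of UtilityApprox.** Take $d=2$, $s=3$, $D=\{(1,10^{-12}),(10^{-12},1)\}$ and $u=(1,\frac12)$. In the notation of [8, Algorithm 2], the first call has $i^*=1$, $i=2$, $q=(1,10^{-12})$, $\chi_\alpha=\alpha/3$, $\delta=10^{-5}$ and $\gamma=10^{12}$. It produces $q_2\approx(1,-10^{-5})$ and $q_1\approx(-32.3,\,100)$, with $\beta=1/(1+10^{-5})$. The displayed point $\beta q_1$ has utility above 17, while $\mathrm{OPT}<2$, so truthfulness fails. A smaller, data-dependent $\delta$ would avoid this example.
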